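# Two Sharp Restricted Isometry Thresholds for Weakly Convex Sparse Recovery in Impulsive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sparse recovery from grossly corrupted measurements with an $\ell_1$ loss and a weakly convex penalty, in terms of the restricted isometry constant $\delta=\delta_{2k_1,2k_2}$ of $[A\ \ -I]$. Liu, Yang, Gu and So stated an error bound for the global minimizer when $\delta\le\sqrt{8/33}\approx0.492$. We show that their statement fails for bounded penalties and large outliers, and we prove bounds of the same form for much larger $\delta$. If the penalty is imposed as a constraint whose level is selected from the data, $\delta<1/\sqrt2$ suffices for every weakly convex sparseness measure. For the $\ell_1$ penalty, this threshold is reached by solving a number of linear programs that depends only on $\delta$. If the penalty is bounded and the $k_1$ leading entries of the signal are large enough, $\delta<\sqrt{2\sqrt2-2}\approx0.910$ suffices. The second threshold also holds for the original penalized problem, provided that the weight lies in an explicit interval and the outliers and signal tail are not too large. For these estimators neither constant can be increased uniformly in $k_1,k_2$, and no penalty takes the $\ell_1$ loss past the second. Our nonconvex results concern global minimizers.

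*Keywords:* Weakly convex optimization, impulsive noise, restricted isometry property, sharp threshold

## 1. Introduction

Sparse recovery in impulsive noise asks for a nearly $k_1$-sparse signal $x\in\mathbb R^N$ from the measurements

$$y=Ax-z,\tag{1}$$

where $A\in\mathbb R^{M\times N}$, $M<N$, and the noise $z$ has about $k_2$ large entries. Liu, Yang, Gu and So [1] considered

$$\min_{x'}\ \|Ax'-y\|_1+\lambda J(x')\tag{2}$$

with a weakly convex penalty $J$. Their main theorem states that a global minimizer $x^*$ satisfies

$$J(x^*-x)\le C_1J(x_{-k_1})+C_2\|z_{-k_2}\|_1\tag{3}$$

under a restricted isometry property (RIP) of $[A\ \ -I]$. At the best weight, $\lambda=\sqrt{k_2/k_1}$, their condition is $\delta_{2k_1,2k_2}\le\sqrt{8/33}$.

For $J=\|\cdot\|_1$, the extended matrix was analyzed in [2]. Li [3] obtained the sufficient constant $1/18$, and Adcock et al. [4] obtained $\sqrt{8/33}$. The bound of Traonmilin and Gribonval [5] for sparsity in two levels gives $1/2$, and the choice of weights is studied further in [6]. Nonconvex methods for corrupted data appear in [7, 8], and in [9] under a double null space property.

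Without outliers, the sharp constant for $\ell_1$ minimization is $1/\sqrt2$ [10, 11]. In that setting a weakly convex penalty has the same null space constant as the $\ell_1$ norm, while a bounded penalty approaches $\ell_0$ minimization as its nonconvexity grows [12]. We determine the corresponding thresholds for the $\ell_1$ loss with outliers.

Our contributions are the following.

i) We show that (3) is false in general for problem (2) (Proposition 1). For a constrained version with a data-selected level, we prove (3) for every weakly convex sparseness measure when $\delta_{2k_1,2k_2}<1/\sqrt2$ (Theorem 1(a)). For the $\ell_1$ penalty, a fixed finite set of weights in (2) achieves the same threshold (Theorem 3).

ii) For bounded penalties, we give an explicit threshold that rises from $1/\sqrt2$ to $\sqrt{2\sqrt2-2}$ as the leading signal entries grow, with no restriction on the size of the outliers (Theorem 1(b)). Under additional conditions on the amplitudes and on $\lambda$, the limiting threshold holds for (2) itself (Theorem 2).

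iii) We show that both endpoints are sharp among constants independent of $k_1,k_2$ (Theorem 4).

The vector $u_{[k]}$ keeps $k$ entries of $u$ of largest magnitude and is zero elsewhere, and $u_{-k}=u-u_{[k]}$. For an index set $S$, $u_S$ keeps the entries in $S$. We write $t_+=\max(t,0)$, and $e_1$ is the first coordinate vector. Throughout, $1\le k_1\le N/2$ and $1\le k_2\le M/2$.

## 2. Algorithm Development

The penalty is $J(x)=\sum_iF(x_i)$, with $F$ in the class used in [1, 12].

**Definition 1:** A *weakly convex sparseness measure* is an even function $F\not\equiv0$ with $F(0)=0$ such that $F$ is nondecreasing on $[0,\infty)$, $F(t)/t$ is nonincreasing on $(0,\infty)$, and $F(t)+ct^2$ is convex on $[0,\infty)$ for some $c\ge0$.

Such an $F$ is continuous, subadditive and positive away from zero. It satisfies $F(t)\le\alpha|t|$, where $\alpha=\lim_{t\downarrow0}F(t)/t<\infty$ [12]. The two monotonicity properties give

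$$\frac{F(s)}s\min(|t|,s)\le F(t)\le\frac{F(s)}s\max(|t|,s)\qquad(s>0).\tag{4}$$

The main example in [1] is the minimax concave penalty [13],

$$F(t)=|t|-\beta t^2\ \ \text{for }|t|\le\tfrac1{2\beta},\qquad F(t)=\tfrac1{4\beta}\ \ \text{otherwise}.\tag{5}$$

For this penalty, no choice of $\lambda$ protects (2) from large outliers.

**Proposition 1:** Suppose that $F(t)/t\to0$ as $t\to\infty$, that $A$ has full row rank, and that $x\ne0$. If $z=te_1$ with $t$ large enough, then $x$ is not a global minimizer of (2) for any $\lambda>0$.

*Proof:* Suppose that it is. Comparison with $0$ gives $t+\lambda J(x)\le\|Ax\|_1+t$, so $\lambda\le\|Ax\|_1/J(x)$. Choose $d$ with $Ad=e_1$. The point $x-td$ has zero residual, so $t\le\lambda J(x-td)=o(t)$, a contradiction. ∎

For $k_1$-sparse $x$ and this $z$, the bound (3) would force $x^*=x$. There are matrices of full row rank with arbitrarily small RIP constant (Section 4), so Theorem 1 of [1] fails for (5). The gap is between (36) and (37) of that paper, where the $\ell_1$ norm is replaced by $J$ in the signal block alone.

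To allow arbitrary outliers, we impose the penalty as a constraint, as is done for convex penalties in [14]. For each $\tau\ge0$, choose

$$x_\tau\in\arg\min\{\|Ax'-y\|_1:\ J(x')\le\tau\}.\tag{6}$$

Minimizers of (2) and (6) exist. If $F$ is unbounded, minimizing sequences are bounded. If $F$ is bounded, pass to a subsequence along which the residual converges, the coordinates in a set $I$ diverge in magnitude, and the other coordinates converge. The contribution of $I$ to $Ax'$ converges in a closed subspace. Its limit is therefore realized by finite coordinates, whose penalty is at most the limiting value $|I|\sup F$.

The level is selected by the score

$$\Gamma(x')=J(x'_{-k_1})+k_1F\!\left(\frac{\|(Ax'-y)_{-k_2}\|_1}{\sqrt{k_1k_2}}\right).\tag{7}$$

Given a tolerance $\omega\ge0$, the *path estimator* is any point $\hat x=x_{\hat\tau}$ with $\Gamma(\hat x)\le\inf_\tau\Gamma(x_\tau)+\omega$. It uses no information about $x$ or $z$ beyond $k_1$ and $k_2$.

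For $F(t)=|t|$ there is a finite version. Given an integer $L\ge2$, solve the linear programs (2) with

$$\lambda_j=\frac j{L-j}\sqrt{\frac{k_2}{k_1}},\qquad j=1,\dots,L-1.\tag{8}$$

The *grid estimator* is the one among these $L-1$ solutions with the smallest score.

## 3. Model Analysis

**Definition 2 [3]:** The constant $\delta=\delta_{2k_1,2k_2}$ is the least number such that

$$\big|\,\|A\xi-w\|_2^2-\|\xi\|_2^2-\|w\|_2^2\,\big|\le\delta\,(\|\xi\|_2^2+\|w\|_2^2)\tag{9}$$

for all $2k_1$-sparse $\xi$ and all $2k_2$-sparse $w$.

Note that $\delta>0$, since a unit column of $A$ cannot be orthogonal to every coordinate vector. Our thresholds are values of the decreasing function

$$\Delta(R)=\sqrt{\frac2{1+R+\sqrt{2+2R^2}}},\qquad\Delta(1)=\frac1{\sqrt2},\qquad\Delta(0)=\sqrt{2\sqrt2-2}.\tag{10}$$

When $0<R\le1$ and $\delta<\Delta(R)$, we set

$$\zeta=1-\frac\delta{\Delta(R)},\qquad K=\frac{400}\zeta,\qquad\epsilon=\frac{\zeta^2}{600}.\tag{11}$$

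These constants are not optimized. Under the hypothesis $\delta<1/\sqrt2$ we take $R=1$. Errors are measured by

$$\|u\|_A=\frac{\|u\|_2}{\sqrt{k_1}}+\frac{\|u\|_1}{k_1}+\frac{\|Au\|_1}{\sqrt{k_1k_2}},\qquad D(u)=J(u)+k_1F(\|u\|_A).\tag{12}$$

We use the sparse representation lemma of Cai and Zhang. All random vectors below take finitely many values.

**Lemma 1 [10, Lemma 1.1]:** Let $j$ be a positive integer. If $\|t\|_\infty\le\theta$ and $\|t\|_1\le j\theta$, then $t=\mathbb Eg$ for a random $j$-sparse vector $g$ with $\operatorname{supp}g\subseteq\operatorname{supp}t$, $\|g\|_\infty\le\theta$ and $\|g\|_1=\|t\|_1$.

In particular, $\|g\|_2^2\le\theta\|t\|_1\le j\theta^2$. If $t\in\mathbb R^N$, $j\le2k_1$ and $\delta\le1$, it follows that

$$\|At\|_2\le\sqrt{2\theta\|t\|_1}.\tag{13}$$

The next lemma is the main step. It combines the averaging argument of [10] with the fact that the second block of $[A\ \ -I]$ is an exact isometry.

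**Lemma 2:** Let $0<R\le1$ and $\delta<\Delta(R)$. Let $h$ be a fixed vector and $g$ a random vector such that $h$ and $g$ have disjoint supports, $h+g$ is $2k_1$-sparse, and $\|g\|_2\le R\|h\|_2$. If $u=h+\mathbb Eg$ and $v\in\mathbb R^M$ satisfies $\|v_{-k_2}\|_1\le\|v_{[k_2]}\|_1$, then

$$\|Au-v\|_2\ge\frac\zeta5\|h\|_2.$$

*Proof:* We may assume $\|h\|_2=1$. Let $r=\|Au-v\|_2$, and let $W(p)=\|p_{[2k_2]}\|_2$, which is a norm on $\mathbb R^M$. Taking $w=\pm(A\xi)_{[2k_2]}/\delta$ in (9) gives, for every $2k_1$-sparse $\xi$,

$$\big|\,\|A\xi\|_2^2-\|\xi\|_2^2\,\big|\le\delta\|\xi\|_2^2-W(A\xi)^2/\delta.\tag{14}$$

Define

$$s=\sqrt{1+R^2},\qquad\ell_\pm=\frac{s\pm1}2,\qquad\mu_\pm=\frac{\sqrt2\pm1}2.$$

Then $0<\ell_\pm\le\mu_\pm$, and squaring shows that $\sqrt{\mu_+\ell_+}+\sqrt{\mu_-\ell_-}=1/\Delta(R)$.

*Step 1: the signal block.* The vectors $\xi_\pm=(h+g\pm sh)/(2\sqrt s)$ are $2k_1$-sparse and satisfy

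$$\|\xi_\pm\|_2^2\le\ell_\pm,\qquad\|\xi_+\|_2^2-\|\xi_-\|_2^2=1,\qquad\mathbb E\big(\|A\xi_+\|_2^2-\|A\xi_-\|_2^2\big)=\langle Ah,Au\rangle.$$

Put $w_\pm=W(\mathbb EA\xi_\pm)$ and $d_\pm=\delta\ell_\pm-w_\pm^2/\delta$. By (14) and Jensen's inequality, $d_\pm\ge0$ and

$$1\le\langle Ah,Au\rangle+d_++d_-\le\langle Ah,v\rangle+\sqrt2\,r+d_++d_-.\tag{15}$$

*Step 2: the noise block.* Let $p_\pm=(v\pm sAh)/(2\sqrt s)$. Then $W(p_\pm)\le w_\pm+r/2$. Also $p_++p_-=v/\sqrt s$ and $\langle Ah,v\rangle=\langle p_+-p_-,p_++p_-\rangle$.

Let $T$ index the $k_2$ largest entries of $v$. Let $P_\pm=\|(p_\pm)_T\|_2$, and let $Q_\pm$ be the $\ell_2$ norm of the $k_2$ largest entries of $p_\pm$ outside $T$. Thus $P_\pm^2+Q_\pm^2\le W(p_\pm)^2$.

By the hypothesis on $v$ and Lemma 1, $(p_++p_-)_{T^c}$ is an average of $k_2$-sparse vectors supported outside $T$, each of norm at most $\|(p_++p_-)_T\|_2\le P_++P_-$. Hence

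$$\begin{aligned}\langle Ah,v\rangle&\le(P_++P_-)(P_+-P_-+Q_++Q_-)\\&\le\frac1{4\sqrt2}\Big((\sqrt2+1)P_++Q_++(\sqrt2-1)P_-+Q_-\Big)^2\\&\le\big(\sqrt{\mu_+}\,W(p_+)+\sqrt{\mu_-}\,W(p_-)\big)^2\le(Z+r)^2,\end{aligned}\tag{16}$$

where $Z=\sqrt{\mu_+}w_++\sqrt{\mu_-}w_-$. The second line uses $4\sqrt2\,bc\le(\sqrt2b+c)^2$, and the third uses the Cauchy–Schwarz inequality.

*Step 3: combination.* Since $d_\pm\ge0$, we have $w_\pm\le\delta\sqrt{\ell_\pm}$, so $Z\le\delta/\Delta(R)<1$. Put $c_\pm=\sqrt{\mu_\pm/\ell_\pm}\ge1$. The Cauchy–Schwarz inequality gives $Z^2\le\Delta(R)^{-1}\sum_\pm c_\pm w_\pm^2$. Therefore

$$Z^2+d_++d_-\le\sum_\pm c_\pm\Big(\frac{w_\pm^2}\delta+d_\pm\Big)=\delta\sum_\pm c_\pm\ell_\pm=\frac\delta{\Delta(R)}.$$

With (15) and (16), this yields $\zeta\le(2+\sqrt2)r+r^2$. Hence $r\ge\zeta/5$. ∎

**Lemma 3:** Let $0<R\le1$ and $\delta<\Delta(R)$. Let $u\in\mathbb R^N$, $v=Au$, $|S|=k_1$, $\theta>0$ and $\nu\ge0$. Suppose that

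$$\begin{gathered}\sum_{i\notin S}\min(|u_i|,\theta)\le(1+3\epsilon)k_1\theta,\qquad\theta\le\frac{R\|u_S\|_2}{\sqrt{k_1}}+\nu,\\\|v_{-k_2}\|_1-\|v_{[k_2]}\|_1\le\sqrt{k_1k_2}\,\nu.\end{gathered}\tag{17}$$

Then $\|u\|_A\le K\nu$.

*Proof:* Write $k=k_1$. Let $B$ index the entries outside $S$ with $|u_i|\ge\theta$, keeping only the $k$ largest if there are more. Set

$$j=|B|,\qquad h=u_{S\cup B},\qquad H=\|h\|_2,\qquad t=u-h,\qquad\bar\theta=H/\sqrt k+\nu\ge\theta.$$

We split $t=t'+t''$ into nonnegative multiples of $t$ such that

$$\|t'\|_\infty\le\theta,\qquad\|t'\|_1\le(k-j)\theta,\qquad\|t''\|_\infty\le\bar\theta,\qquad\|t''\|_1\le3\epsilon k\bar\theta.$$

If $j<k$, this is possible because $\|t\|_\infty\le\theta$ and $\|t\|_1\le(k-j)\theta+3\epsilon k\theta$. If $j=k$, take $t'=0$. In that case $\|t\|_\infty\le H/\sqrt k\le\bar\theta$, so $|t_i|\le(\bar\theta/\theta)\min(|t_i|,\theta)$, and these minima sum to at most $3\epsilon k\theta$.

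By Lemma 1, $t'=\mathbb Eg$, where $g$ is $(k-j)$-sparse and $\|g\|_2\le\sqrt k\,\theta\le RH+\sqrt k\,\nu$. (Take $g=0$ if $j=k$.) Let $c=RH/(RH+\sqrt k\,\nu)$ and $u^0=h+\mathbb E(cg)$. Then $\|cg\|_2\le RH$ and $\|(1-c)g\|_2\le\sqrt k\,\nu$. Applying (13) to $t''$, we obtain

$$\|A(u-u^0)\|_2\le\sqrt{2k}\,\nu+\sqrt{6\epsilon k}\,\bar\theta=\sqrt{2k}\,\nu+\frac\zeta{10}(H+\sqrt k\,\nu).$$

Next, scale down $v_{-k_2}$, if necessary, until its $\ell_1$ norm equals $\|v_{[k_2]}\|_1$, and call the resulting vector $v^0$. Then $\|v-v^0\|_1\le\sqrt{kk_2}\,\nu$. If $v^0\ne v$, then $\|v_{-k_2}\|_1>k_2\|v_{-k_2}\|_\infty$, so $\|v-v^0\|_\infty\le\|v-v^0\|_1/k_2$. In either case, $\|v-v^0\|_2\le\sqrt k\,\nu$.

Lemma 2 applied to $u^0$ and $v^0$ gives

$$\frac\zeta5H\le(1+\sqrt2)\sqrt k\,\nu+\frac\zeta{10}(H+\sqrt k\,\nu).$$

Thus $H\le26\sqrt k\,\nu/\zeta$ and $\bar\theta\le27\nu/\zeta$.

Finally, $H\le\sqrt k\,\bar\theta$, $\|t\|_\infty\le\bar\theta$ and $\|t\|_1\le2k\bar\theta$. These bounds and (13) give

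$$\|u\|_2\le\sqrt{3k}\,\bar\theta,\qquad\|u\|_1\le(2+\sqrt2)k\bar\theta,\qquad\|v\|_2\le(2+\sqrt2)\sqrt k\,\bar\theta.$$

Since $\|v\|_1\le2\sqrt{k_2}\|v\|_2+\sqrt{kk_2}\,\nu$, we conclude that $\|u\|_A\le13\bar\theta\le K\nu$. ∎

In particular, if $\delta<1/\sqrt2$, $u\ne0$ and $v=Au$, then for all sets with $|S|=k_1$ and $|T|=k_2$,

$$\|u\|_A\le K\max\left\{\frac{\|u_{S^c}\|_1-\|u_S\|_1}{k_1},\ \frac{\|v_{T^c}\|_1-\|v_T\|_1}{\sqrt{k_1k_2}}\right\}.\tag{18}$$

Indeed, it suffices to let $S$ and $T$ index the largest entries. We then apply Lemma 3 with $R=1$, $\theta=\max(\|u_S\|_1,\|u_{S^c}\|_1)/k_1$, and $\nu$ the positive part of the maximum in (18).

Thresholds above $1/\sqrt2$ use the following assumption.

**Assumption 1:** The function $F$ is bounded, with supremum $\bar F$. There are $R\in(0,1]$ and $a>0$ such that $\delta<\Delta(R)$, $\bar F\le(1+\epsilon)F(a)$, and the $k_1$-th largest magnitude $m$ among the entries of $x$ satisfies $m\ge a/R$.

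For any bounded $F$ and any $\delta<\Delta(0)$, Assumption 1 holds once $m$ is large enough. For (5), we may always take $a=1/(2\beta)$.

For a candidate $x'$, write $u=x'-x$, $v=Au$, $Y=\|u\|_A$, and

$$E_1=2J(x_{-k_1})+\big(J(x')-J(x)\big)_+,\qquad E_2=\frac{2\|z_{-k_2}\|_1+\big(\|Ax'-y\|_1-\|z\|_1\big)_+}{\sqrt{k_1k_2}}.$$

Let $S$ index the $k_1$ largest entries of $x$. Subadditivity gives

$$J(u_{S^c})\le J(x'_{S^c})+J(x_{S^c})\le J(x_S)-J(x'_S)+E_1\le J(u_S)+E_1.\tag{19}$$

The same argument applies to $Ax'-y=z+v$ with the $\ell_1$ norm. Passing to the largest entries of $u$ and $v$, we obtain

$$J(u_{-k_1})-J(u_{[k_1]})\le E_1,\qquad\|v_{-k_2}\|_1-\|v_{[k_2]}\|_1\le\sqrt{k_1k_2}\,E_2.\tag{20}$$

Also, by (4) with $s=Y$ when $u\ne0$,

$$J(u_{[2k_1]})\le2k_1F(Y)+\|u\|_1F(Y)/Y\le3k_1F(Y).\tag{21}$$

**Lemma 4:** The following hold for every $x'$.

(a) If $\delta<1/\sqrt2$, then $k_1F(Y)\le K\max\{E_1,k_1F(E_2)\}$.

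(b) Under Assumption 1, if $E_1\le\epsilon k_1\bar F$, then $Y\le K\max\{aE_1/(k_1\bar F),E_2\}$.

*Proof:* Assume $u\ne0$.

(a) By (18) and (20), either $Y\le KE_2$ or $k_1Y\le K(\|u_{-k_1}\|_1-\|u_{[k_1]}\|_1)$. In the first case, $F(Y)\le KF(E_2)$.

In the second case, the $k_1$-th largest magnitude $s$ of $u$ satisfies $0<s\le Y$. We use the slope comparison of [15]. By (4) and (20),

$$k_1F(Y)\le\frac{F(s)}sk_1Y\le K\frac{F(s)}s\big(\|u_{-k_1}\|_1-\|u_{[k_1]}\|_1\big)\le K\big(J(u_{-k_1})-J(u_{[k_1]})\big)\le KE_1.$$

(b) For $i\in S$, (4) gives $F(x'_i)\ge F(x_i)(1-|u_i|/|x_i|)_+$. Hence

$$J(x_S)-J(x'_S)\le k_1\bar F\sigma,\qquad\sigma:=\frac1{k_1}\sum_{i\in S}\min\Big(1,\frac{|u_i|}m\Big)\le\min\Big(1,\frac{\|u_S\|_2}{m\sqrt{k_1}}\Big).\tag{22}$$

Put $\eta=E_1/(k_1\bar F)\le\epsilon$. From (4), (19) and (22),

$$\sum_{i\notin S}\min(|u_i|,a)\le\frac a{F(a)}J(u_{S^c})\le(1+\epsilon)k_1a(\sigma+\eta).$$

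In particular $\sigma+\eta>0$, since $u\ne0$. Take $\theta=a\min(1,\sigma+\eta)$. Then $\theta\le a$ and $a(\sigma+\eta)\le(1+\epsilon)\theta$. As $(1+\epsilon)^2\le1+3\epsilon$, the first condition in (17) holds.

Moreover, $\theta\le a\sigma+a\eta\le R\|u_S\|_2/\sqrt{k_1}+a\eta$. Together with (20), this lets us apply Lemma 3 with $\nu=\max\{a\eta,E_2\}$. ∎

The last lemma justifies selection by the score.

**Lemma 5:** If $\delta<1$, there is a constant $C_0$, depending only on $\delta$, such that for every $x'$,

$$\Gamma(x')\le\Gamma(x)+D(x'-x),\qquad D(x'-x)\le C_0\big(\Gamma(x')+\Gamma(x)\big).$$

*Proof:* The first inequality follows from subadditivity. For the second, assume $u\ne0$ and put

$$H^2=\|u_{[2k_1]}\|_2^2+\|v_{[2k_2]}\|_2^2,\qquad P=\frac{\|u_{-2k_1}\|_1}{\sqrt{k_1}},\qquad Q=\frac{\|v_{-2k_2}\|_1}{\sqrt{k_2}}.$$

Lemma 1 and (13), with $j=k_1$ and $\theta=(H+P)/\sqrt{k_1}$, bound both $\|u_{-2k_1}\|_2$ and $\|Au_{-2k_1}\|_2/\sqrt2$ by $\sqrt{P(H+P)}$. Also $\|v_{-2k_2}\|_2\le\sqrt{QH}$.

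Since $Au_{[2k_1]}-v_{[2k_2]}=v_{-2k_2}-Au_{-2k_1}$, (9) gives

$$\sqrt{1-\delta}\,H\le(1+\sqrt2)\sqrt{(P+Q)(H+P+Q)}.$$

Thus $H\le C(P+Q)$, and so $Y\le C'(P+Q)/\sqrt{k_1}$, with $C$ and $C'$ depending only on $\delta$.

The entries of $u_{-2k_1}$ and the number $Q/\sqrt{k_1}$ are at most $Y$ in magnitude. Multiplying by $k_1F(Y)/Y$ and using (4), we get

$$k_1F(Y)\le C'\Big(J(u_{-2k_1})+k_1F\big(Q/\sqrt{k_1}\big)\Big).$$

The bracket is at most $\Gamma(x')+\Gamma(x)$, because $J(u_{-2k_1})\le J(x'_{-k_1})+J(x_{-k_1})$ and likewise for $v$ in the $\ell_1$ norm. Inequality (21) bounds the remaining part of $J(u)$. ∎

**Theorem 1:** Let $F$ satisfy Definition 1, and let $z$ be arbitrary. Suppose that either

(a) $\delta<1/\sqrt2$ and $x$ is arbitrary, or

(b) Assumption 1 holds.

Then the path estimator satisfies $D(\hat x-x)\le C(\Gamma(x)+\omega)$. In particular,

$$J(\hat x-x)+k_1F\!\left(\frac{\|\hat x-x\|_2}{\sqrt{k_1}}\right)\le C\left(J(x_{-k_1})+\alpha\sqrt{\frac{k_1}{k_2}}\,\|z_{-k_2}\|_1+\omega\right).\tag{23}$$

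The constant $C$ depends only on $\delta$ in case (a), and only on $\delta$, $R$ and $\alpha a/\bar F$ in case (b).

*Proof:* Take $x'=x_\tau$ with $\tau=J(x)$. Since $x$ is feasible in (6), both positive parts in $E_1$ and $E_2$ vanish. Hence $E_1+k_1F(E_2)\le2\Gamma(x)$.

We claim that $k_1F(Y)\le C\Gamma(x)$. In case (a), this is Lemma 4(a). In case (b), if $E_1>\epsilon k_1\bar F$, then $k_1F(Y)\le k_1\bar F\le E_1/\epsilon$. Otherwise Lemma 4(b) gives

$$k_1F(Y)\le K\max\{(\alpha a/\bar F)E_1,\ k_1F(E_2)\},$$

which proves the claim.

By (20) and (21), $J(u)\le6k_1F(Y)+E_1$. Thus $D(x'-x)\le C\Gamma(x)$, after enlarging $C$. The first part of Lemma 5 now gives

$$\Gamma(\hat x)\le\Gamma(x')+\omega\le(1+C)\Gamma(x)+\omega.$$

The second part of Lemma 5 bounds $D(\hat x-x)$, and (23) follows from $F(t)\le\alpha|t|$. ∎

We now return to the penalized problem. Proposition 1 shows that it needs some restriction on the outliers or on the feasible set.

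**Theorem 2:** Suppose that Assumption 1 holds and that $\Lambda=\lambda\bar F\sqrt{k_1/k_2}$ satisfies

$$2Ka\le\Lambda\le\frac m{2K}.\tag{24}$$

If $\|z\|_1+2\lambda J(x_{-k_1})\le\epsilon\lambda k_1\bar F$, then every global minimizer $x^*$ of (2) obeys

$$\|x^*-x\|_A\le4K\,\frac{\lambda J(x_{-k_1})+\|z_{-k_2}\|_1}{\sqrt{k_1k_2}}.\tag{25}$$

Consequently (3) holds with $C_2=4K\alpha\sqrt{k_1/k_2}$ and $C_1=\lambda C_2$. If $x$ is $k_1$-sparse and the constraint $J(x')\le k_1\bar F$ is added to (2), the same conclusions hold for every $z$.

*Proof:* Take $x'=x^*$. In both settings $x$ is feasible, so

$$\|Ax^*-y\|_1+\lambda J(x^*)\le\|z\|_1+\lambda J(x).\tag{26}$$

In the first setting, $J(x^*)-J(x)\le\|z\|_1/\lambda$. In the second, $J(x^*)-J(x)\le k_1(\bar F-F(a))\le\epsilon k_1\bar F$. In both, therefore, $E_1\le\epsilon k_1\bar F$.

Let $G$ denote the fraction on the right of (25). By (26), $\lambda(J(x^*)-J(x))\le\|v\|_1\le\sqrt{k_1k_2}\,Y$. Hence

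$$\frac{aE_1}{k_1\bar F}=\frac a\Lambda\cdot\frac{\lambda E_1}{\sqrt{k_1k_2}}\le\frac{2G+Y}{2K}.$$

By (26) and (22),

$$\|Ax^*-y\|_1-\|z\|_1\le\lambda\big(J(x)-J(x^*)\big)\le\lambda k_1\bar F\,Y/m+\lambda J(x_{-k_1}).$$

Thus $E_2\le2G+\Lambda Y/m\le2G+Y/(2K)$. Lemma 4(b) yields $Y\le2KG+Y/2$, which is (25). Finally, $J(u)\le\alpha\|u\|_1\le\alpha k_1Y$. ∎

For the convex penalty, the first threshold is reached in polynomial time for each fixed $\delta$.

**Theorem 3:** Let $F(t)=|t|$, $\delta<1/\sqrt2$ and $L\ge4K^3$. For all $x$ and $z$, the grid estimator $\hat x$ satisfies

$$\|\hat x-x\|_A\le C\left(\frac{\|x_{-k_1}\|_1}{k_1}+\frac{\|z_{-k_2}\|_1}{\sqrt{k_1k_2}}\right),$$

where $C$ depends only on $\delta$.

*Proof:* Let $S$ and $T$ index the $k_1$ and $k_2$ largest entries of $x$ and $z$. For $u\in\mathbb R^N$, with $v=Au$ and $Y=\|u\|_A$, define the convex functions

$$P=\frac{\|u_{S^c}\|_1}{k_1},\qquad f=P+\frac{\langle\operatorname{sign}(x_S),u_S\rangle}{k_1},$$

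$$Q=\frac{\|v_{T^c}\|_1}{\sqrt{k_1k_2}},\qquad g=Q+\frac{\langle\operatorname{sign}(z_T),v_T\rangle}{\sqrt{k_1k_2}}.$$

By (18), $\max(f,g)\ge Y/K$ and $P+Q\ge Y/K$.

Put $\rho=1/(2K)$. The functions $\tilde f=f-\rho P$ and $\tilde g=g-\rho Q$ are still convex, and $|\tilde f|+|\tilde g|\le Y$. Therefore

$$(1-\rho)\tilde f+\rho\tilde g\ge f-2\rho Y,\qquad\rho\tilde f+(1-\rho)\tilde g\ge g-2\rho Y.$$

The larger of the two left sides is thus nonnegative for every $u$. If the maximum of two finite convex functions is everywhere nonnegative, then so is some convex combination of them [16, Theorem 21.1]. Hence there is $\mu\in[\rho,1-\rho]$ such that, for all $u$,

$$\mu f+(1-\mu)g\ge\rho\big(\mu P+(1-\mu)Q\big)\ge\frac Y{4K^3}.$$

Choose $1\le j<L$ such that $\mu_j=j/L$ is within $1/(8K^3)$ of $\mu$. Since $|f|+|g|\le Y$, we have $\mu_jf+(1-\mu_j)g\ge Y/(8K^3)$.

The objective (2) with weight $\lambda_j$ is a positive multiple of

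$$\mu_j\frac{\|x'\|_1}{k_1}+(1-\mu_j)\frac{\|Ax'-y\|_1}{\sqrt{k_1k_2}}.$$

The value of this expression at $x+u$ exceeds its value at $x$ by at least $\mu_jf+(1-\mu_j)g-2\Gamma(x)/k_1$. Every minimizer therefore has $k_1Y\le16K^3\Gamma(x)$. Since $D(u)\le2k_1Y$, Lemma 5 transfers the bound to the solution with the smallest score, as in Theorem 1. ∎

**Remark 1:** If $x$ is $k_1$-sparse and $z$ is $k_2$-sparse, then under their hypotheses all three theorems give exact recovery. In Theorem 1 the infimum of the score is then attained, so we may take $\omega=0$. Unlike Remark 3 of [1], (23) needs no prior bound on $\|\hat x-x\|_2$.

**Remark 2:** The lower bound on $m$ can be exchanged for an additive error. Let $F$, $R$ and $a$ be as in Assumption 1, let $x$ be any $k_1$-sparse vector, and fix $\tau=k_1\bar F$. Then

$$\|x_\tau-x\|_A\le K\max\big\{a,\ 2\|z_{-k_2}\|_1/\sqrt{k_1k_2}\big\}.$$

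Indeed, for $S\supseteq\operatorname{supp}x$ with $|S|=k_1$, (4) gives $\sum_{i\notin S}\min(|u_i|,a)\le(1+\epsilon)k_1a$. Lemma 3 then applies with $\theta=a$ and $\nu=\max\{a,E_2\}$. For (5), the additive error is $O(1/\beta)$ for each fixed $\delta<\Delta(0)$.

**Remark 3:** By Lemma 5, minimizing $\Gamma$ over all of $\mathbb R^N$ works for every $\delta<1$. This is the analogue of the combinatorial decoder of [17], and it abandons the $\ell_1$ loss. Here the score selects only one scalar parameter, and Theorem 2 and Remark 2 do not use it.

## 4. Extremal Examples

For the penalty (5), Theorem 1(b) gives the following thresholds, rounded down.

| Lower bound on $2\beta m$ | $1$ | $2$ | $4$ | $10$ | $\to\infty$ |
|---|---|---|---|---|---|
| Threshold on $\delta$ | $0.707$ | $0.805$ | $0.859$ | $0.890$ | $0.910$ |

We now show that the two limiting constants cannot be raised. Call $x$ *dominated* if some $x'$ satisfies $J(x')\le J(x)$ and $\|Ax'-y\|_1<\|z\|_1$. A dominated point solves neither (2) nor (6), whatever the value of $\lambda$ or $\tau$. This remains true if an upper bound on $J$ is added to (2).

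**Theorem 4:**

(a) Let $\delta'>1/\sqrt2$. For all large $k_1$ and every $k_2$, there is a matrix $A$ with $M<N$ and $\delta<\delta'$ that has the following property. For every $F$ in Definition 1, some $k_1$-sparse $x$ is dominated for some $1$-sparse $z$.

(b) Let $\delta'>\sqrt{2\sqrt2-2}$. For all large $k_2$ and every $k_1$, there is a matrix $A$ with $M<N$ and $\delta<\delta'$ that has the following property. For every function $J:\mathbb R^N\to\mathbb R$, some $k_1$-sparse $x$ is dominated for some $k_2$-sparse $z$. Moreover, $m$ can be arbitrarily large and $\|z\|_1$ arbitrarily small.

*Proof:* We need two ingredients.

First, let $B$ be a $p\times2p$ matrix with independent $\mathcal N(0,1/p)$ entries. It has full row rank almost surely. With probability tending to one as $p\to\infty$, the Gram matrix of $[B\ \ -I]$ is entrywise within $O(\sqrt{\log p/p})$ of the identity. For fixed $k_1,k_2$, its RIP constant can therefore be made arbitrarily small. The constant of a block diagonal matrix is at most the larger of the constants of its blocks. So appending $B$ as a diagonal block, with $p$ large, ensures $M<N$ at no cost.

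Second, for $k\ge2$ put $n=\lceil(1+\sqrt2)k\rceil$ and $\vartheta=(k-1)/n$. Let $q$ be the unit vector proportional to $k$ ones followed by $n$ copies of $\vartheta$. Then $\|q_{-k}\|_1<\|q_{[k]}\|_1$, and as $k\to\infty$,

$$\kappa_k:=\|q_{[2k]}\|_2^2=\frac{k(1+\vartheta^2)}{k+(k-1)\vartheta}\longrightarrow2\sqrt2-2.$$

(a) Take $k=k_1$. Following [10, 11], let $A_0=\sqrt{2/(2-\kappa_k)}\,(I-qq^T)$. For a $2k_1$-sparse unit vector $\xi$,

$$\big|\,\|A_0\xi\|_2^2-1\,\big|\le\frac{\kappa_k}{2-\kappa_k}\longrightarrow\frac1{\sqrt2}.$$

Let $A_1$ consist of $r$ vertically stacked copies of $A_0/\sqrt r$. Then $\|A_1\xi\|_2=\|A_0\xi\|_2$ and $\|(A_1\xi)_{[2k_2]}\|_2^2\le4k_2/r$. The RIP constant of $[A_1\ \ -I]$ is thus at most $\kappa_k/(2-\kappa_k)+\sqrt{4k_2/r}$. For large $k_1$, $r$ and $p$, the matrix $A=\operatorname{diag}(A_1,B)$ has $\delta<\delta'$.

Choose $d$ with $Bd=e_1$, and set

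$$x=(tq_{[k_1]},0),\qquad z=(0,t'e_1),\qquad x'=(-tq_{-k_1},-t'd).$$

Since $A_1q=0$, the point $x'$ has zero residual. As $F(s)/s\to\alpha$ at zero, $J(tq_{-k_1})<J(tq_{[k_1]})$ for small $t>0$. A small enough $t'>0$ then gives $J(x')<J(x)$.

(b) Take $k=k_2$ and $A=\operatorname{diag}(q,B)$, where $q$ is a single column. For a scalar $\xi$ and a $2k_2$-sparse $w$, we have $|2\xi\langle q,w\rangle|\le\sqrt{\kappa_k}\,(\xi^2+\|w\|_2^2)$. Hence $\delta<\delta'$ for large $k_2$ and $p$.

Choose two vectors with $k_1$ arbitrarily large nonzero entries on a common support containing the first index. Let them differ only in that coordinate, by an arbitrarily small nonzero amount. Name them $x$ and $x'$ so that $J(x')\le J(x)$, and write $x'-x=te_1$.

For $z=(-tq_{[k_2]},0)$, the residual at $x'$ is $(tq_{-k_2},0)$. Its $\ell_1$ norm is strictly smaller than $\|z\|_1$. ∎

## 5. Conclusion

With the $\ell_1$ loss and a data-selected penalty level, the sharp dimension-free threshold on $\delta_{2k_1,2k_2}$ for recovering all sparse signals is $1/\sqrt2$, for every weakly convex sparseness measure. For a bounded penalty and sufficiently large signal entries, it is $\sqrt{2\sqrt2-2}$, and no other penalty does better. The latter threshold also applies to the penalized problem under the hypotheses of Theorem 2. We do not claim that $\Delta(R)$ is optimal for $0<R<1$, and we give no efficient algorithm for the nonconvex problems.
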